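# LOOP OR BREAK: LIMITS OF CHAIN-OF-THOUGHT PREFIX STABILITY UNDER LOCAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent certificates give sufficient conditions for a greedy chain of thought (CoT) to survive a perturbation of one input embedding. They leave open whether long reasoning can be stable at all. We prove a converse for pre-norm Transformers of any depth whose global attention has no positional encoding or a periodic one. For almost every choice of weights, either a $K$-token greedy prefix consists almost entirely of repetition loops, or its true robustness radius decays at a nearly polynomial rate in $K$. The same rate bounds the probability that a random perturbation preserves the prefix. The proof has two parts. A pumping argument shows that a trajectory that does not loop must contain a very narrow decision. Analytic continuation around a branch point of the normalization shows that no subsequent text can shield this decision from the perturbation. At depth one, we obtain polynomial bounds on both sides.

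## 1 INTRODUCTION

A small change to one input embedding can redirect a long chain of thought (Jaca et al., 2026). Anonymous (2027) gives a certificate against such changes. In an $L$-layer Transformer, a local perturbation moves the logits at position $j$ by $O((\log j)^{L-1}/j)$, so decisions with larger margins are preserved. Since this bound tends to zero, it leaves room for arbitrarily long stable reasoning. Yet the radii computed in that work are around $10^{-11}$ or smaller. A sufficient condition cannot tell us whether better analysis could keep the radius from vanishing as the reasoning grows.

**Research question.** *Which long greedy trajectories are actually stable under a local perturbation, whatever method is used to certify them?*

For a broad class of models, the answer is that only loops are.

**Theorem 1.1 (Informal; formalized in Section 3.3).** *Fix a pre-norm architecture whose global attention has no positional encoding or a periodic one. For almost every choice of weights, and every position $i$ and budget $\varepsilon$, there are constants $\gamma,c,C>0$ such that every prompt of length $n>i$ and every $K$ satisfy one of the following.*

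- ***Loop.*** *All but $K^{1-\gamma}$ of the first $K$ greedy tokens begin a phrase that is repeated at least $K^\gamma$ times in a row.*
- ***Break.*** *A uniformly random perturbation of norm at most $\varepsilon$ at position $i$ preserves these $K$ tokens with probability at most*

$$C K^{-c/\log\log(n+K)}.$$

*In the second case the true robustness radius obeys the same bound.*

There are two obstacles. First, margins of order $1/j$ do not imply instability, because the perturbation is diluted to about that order. We need much smaller margins. Second, even a tiny margin is harmless if the decision no longer depends on the perturbed embedding. The model writes its own context and could steer toward such a state. We therefore need a lower bound on influence that holds for every continuation.

Our main contributions are:

- We bound the influence of one embedding on any close decision from below by $1/(j\operatorname{polylog}j)$, for almost all weights and uniformly over all continuations. This part allows arbitrary rotary encodings.
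- We show that, for every choice of weights, a trajectory that does not loop has a decision polynomially narrower than $1/j$.
- We combine these results to limit every sound prefix certificate, and show that a polynomial rate is the best possible in general.

## 2 RELATED WORK

**Instability and repetition in CoT trajectories.** Jaca et al. (2026) measure first-divergence times under embedding perturbations. Holtzman et al. (2020) document repetition under likelihood-maximizing decoding, and Pipis et al. (2025) trace loops in reasoning models to learning errors. Our theorem connects the two phenomena. Blumer et al. (2026) analyze sampled generation as a finite-state chain driven by a slowly changing history. We use a similar separation of time scales, but must resolve greedy decisions below the scale $1/j$.

**Propagation bounds and generic weights.** Hahn (2020), Pasten et al. (2025), Wang et al. (2026), Xiang (2026), and Anonymous (2027) bound perturbation effects from above. Qiao et al. (2026) prove the rate $(\log j)^{L-1}/j$ and attain it with a constructed model. They also show that a generic model cannot follow prescribed small families of CoTs on sensitive tasks. Nikolaou et al. (2025) use real analyticity to prove generic injectivity, without a rate in the sequence length. These results do not bound the true radius of a model's own trajectory from above.

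We borrow two classical ideas. Separating the parts of a network by their complex singularities goes back to Fefferman (1994). Treating small and large counters separately goes back to Rackoff (1978).

## 3 LIMITS OF ROBUSTNESS FOR AUTOREGRESSIVE COT GENERATION

### 3.1 Notation and Problem Setup

**Model.** The vocabulary $\mathcal V$ is finite. The model has width $d$, depth $L$, and $H$ heads of dimension $d/H$ per layer. Its RMS normalization is

$$\mathcal N(h)=h/\sqrt{\kappa+h^\top h},\qquad \kappa>0,$$

with gains absorbed into adjacent matrices. Write $\hat h=\mathcal N(h)$.

Given tokens $y_1,y_2,\dots$ and a perturbation $\delta\in\mathbb R^d$ at position $i$, set $h_j^{(0)}=E(y_j)+\mathbf 1_{j=i}\delta$. Layer $\ell$, with its own matrices, computes

$$
\begin{aligned}
e_{jw,a}&=\exp\big((\mathbf R_a^j\mathbf Q_a\hat h_j^{(\ell-1)})^\top\mathbf R_a^w\mathbf K_a\hat h_w^{(\ell-1)}\big),\\
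s_j&=h_j^{(\ell-1)}+\sum_{a=1}^H\mathbf O_a\frac{\sum_w e_{jw,a}\mathbf V_a\hat h_w^{(\ell-1)}}{\sum_w e_{jw,a}},\\
h_j^{(\ell)}&=s_j+\mathrm{FF}_\ell(\mathcal N(s_j)).
\end{aligned}
$$

The logits are $z_j(\delta)=\mathbf U\hat h_j^{(L)}+\mathbf b$. Each $\mathbf R_a$ is a fixed orthogonal matrix, the rotary encoding. A *global* layer sums over $w\le j$, and a *local* layer over the last $\omega$ of these positions. The last layer is global.

Each feed-forward network has an output bias and may be gated. Its activations are real on $\mathbb R$ and meromorphic on $\mathbb C$ with no real poles, as are SiLU, GELU, and tanh. "Almost every" refers to Lebesgue measure on the weights.

**Positional condition.** Section 3.3 also assumes:

> **(P)** There is an integer $P\ge1$ such that $\mathbf R_a^P=I$ in every global layer.

Local layers may use any rotations. The case $P=1$ includes models without positional encoding, and hybrids of local rotary attention with position-free global attention (Yang et al., 2025).

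**Prefix stability.** The prompt is $y_1,\dots,y_n$, with $n>i$. For $j\ge n$, greedy decoding takes $y_{j+1}$ to maximize $z_j$, with fixed tie-breaking. Termination is treated as an ordinary token. Following Anonymous (2027), let $\tau(\delta)$ count the initial generated tokens shared by the clean and perturbed runs.

Fix a budget $\varepsilon>0$. All probabilities refer to $\delta$ uniform in the Euclidean ball $B_\varepsilon\subset\mathbb R^d$. The retention rate and true radius are

$$
\mathrm{Ret}_i(K)=\Pr[\tau(\delta)\ge K],\qquad
\rho_i(K)=\sup\{\varrho\in[0,\varepsilon]:\tau\ge K\text{ on }B_\varrho\}.
$$

**Loops.** A $K$-token prefix is ***$k$-looping*** if all but at most $K/k$ of its tokens begin a nonempty phrase that occurs $k$ times in a row within the prefix.

Finally, put $\Lambda(j)=1+(L-1)\log\log j$ for $j\ge3$.

### 3.2 Persistence of Local Input Perturbations

**Theorem 3.1 (Uniform influence lower bound).** *For almost every choice of weights, and every $i$ and $\varepsilon$, there are $c,C,j_0>0$ with the following property. Fix any token sequence, any $j\ge j_0$, and tokens $u\ne v$. Let $g(\delta)=z_j(\delta)_u-z_j(\delta)_v$. If $|g(0)|\le c$, then*

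$$
\Pr\left[|g(\delta)-g(0)|\le\frac{\eta}{j}\right]\le C\eta^{\,c/\Lambda(j)}
\qquad(0<\eta<1). \tag{1}
$$

Condition (P) is not needed here. Choosing $\eta$ to make the right side $1/2$ shows that at least half of all perturbations move the gap by $\Omega(1/(j(\log j)^{O(1)}))$. This matches the known upper bound up to logarithmic factors, even when the text is chosen adversarially with knowledge of the weights. Appendices A.1–A.4 give the proof.

### 3.3 Prefix Instability

In the next statement, $z_j(\delta)$ is evaluated on the clean greedy tokens.

**Theorem 3.2 (Narrow decisions).** *Assume (P). There is $\gamma>0$, depending only on $|\mathcal V|,L,\omega,P$, with the following property. For every choice of weights, $i$, and $\varepsilon$, there is $K_0$ such that for every prompt and $K\ge K_0$, with $k=\lceil K^\gamma\rceil$, either the greedy $K$-token prefix is $k$-looping, or there are a position $j\in[n+K^{3/4},n+K)$ and tokens $u\ne v$ such that*

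$$
0\le z_j(\delta)_u-z_j(\delta)_v\le\frac6{kj}
\quad\text{for all }\delta\in B_\varepsilon\text{ with }\tau(\delta)\ge K. \tag{2}
$$

A single decision thus confines all prefix-preserving perturbations to a thin range of logit gaps. Theorem 3.1 bounds the volume of this set.

**Theorem 3.3 (Loop or break).** *Assume (P). For almost every choice of weights, and every $i$ and $\varepsilon$, there are $c,C>0$ such that, for every prompt of length $n>i$ and every $K\ge1$, either the greedy $K$-token prefix is $\lceil K^\gamma\rceil$-looping, or*

$$
\boxed{\max\{\mathrm{Ret}_i(K),\rho_i(K)\}\le C K^{-c/\Lambda(n+K)}.} \tag{3}
$$

The constants do not depend on the prompt. Hence a prefix that does not loop and is stable at radius $\varrho\le\varepsilon$ satisfies $K\le(C/\varrho)^{\Lambda(n+K)/c}$. No sound certificate can give more.

**Corollary 3.4 (Infinite trajectories).** *Under (P), the following holds for almost every choice of weights. If a greedy trajectory fails to be $\lceil K^\gamma\rceil$-looping for infinitely many $K$, then at every position $i<n$, almost every $\delta\in\mathbb R^d$ eventually changes it.*

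**Remark 1.** *The looping alternative is necessary: a large output bias gives an open set of models that stably repeat one token. Some restriction on positional information is also necessary. Arbitrary absolute embeddings can spell out any text with constant margins.*

## 4 REALIZATION AT DEPTH ONE

For $L=1$, Equation 3 is a polynomial bound. It cannot be improved to a superpolynomial one, and the second alternative occurs on a set of weights of positive measure.

**Proposition 4.1.** *Consider one-layer models without positional encoding.*

1. *For almost every choice of weights, there is $c>0$ such that $\rho_i(K)\ge c(n+K)^{-|\mathcal V|}$ for all prompts and all $K$.*
2. *For $|\mathcal V|=d=2$ and $H=1$, there is a nonempty open set of weights in which almost every model has the following property. For every prompt and all sufficiently large $K$, the greedy prefix is not $\lceil K^\gamma\rceil$-looping.*

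For almost every model in this open set and each fixed prompt, the true radius therefore lies between two negative powers of $K$ for large $K$.

## 5 CONCLUSION

For almost every Transformer satisfying (P), long greedy reasoning cannot be both locally stable and free of loops. The obstruction concerns the true radius and typical perturbations, so sharper certificates cannot remove it.

The results are asymptotic and assume exact arithmetic. The exponent $\gamma$ is very small, and the proof gives no numerical estimate of the constants for a trained model. Global rotary attention with aperiodic rotations is covered by Theorem 3.1 but not by Theorem 3.3. Its stability law remains open.

## REFERENCES

Anonymous. Towards robust reasoning trajectories: Certifying chain-of-thought prefix stability under local perturbations. Submitted to ICLR, 2027.

K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

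Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 1994.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

A. Holtzman et al. The curious case of neural text degeneration. *ICLR*, 2020.

G. Jaca, K. Benedek, and J. Török. Chaos in reason: How chain-of-thought LLMs can look for an answer. arXiv:2607.27805, 2026.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

H. Pasten et al. Continuity and isolation lead to doubts or dilemmas in large language models. *NeurIPS*, 2025.

C. Pipis et al. Wait, wait, wait... Why do reasoning models loop? arXiv:2512.12895, 2025.

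Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.

C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6, 1978.

D. Wang et al. Bounds of chain-of-thought robustness: Reasoning steps, embed norms, and beyond. *ICLR*, 2026.

S. Xiang. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133, 2026.

B. Yang et al. Rope to nope and back again: A new hybrid attention strategy. arXiv:2501.18795, 2025.

## A PROOFS

Fix $i$ and $y_1,\dots,y_i$. There are finitely many such strings, so constants may depend on them, as well as on the weights and $\varepsilon$. They never depend on later tokens. In Appendices A.1–A.4, "all states" ranges over all positions and all continuations. We write $\mathbb B(x,r)$ for a complex Euclidean ball.

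### A.1 Propagation in the Complex Domain

The network is built from sums, products, square roots, and meromorphic functions. For complex inputs, $h^\top h$ is taken without conjugation. The *singular points* of these operations are zero for the square root and the poles of the meromorphic functions. None is met for real $\delta$. Moreover, all residual updates are uniformly bounded for real $\delta$, since their inputs are normalized.

Let $\Gamma$ be a path in $\mathbb C^d$ starting at $0$. A quantity is *regular along $\Gamma$* if its whole computation continues analytically along $\Gamma$ without meeting a singular point. It is *regular on the $r$-tube* if, at each point of the path, this continuation extends to the ball of radius $r$ without meeting one. By compactness, finitely many quantities regular along $\Gamma$ are regular and bounded on some tube.

The following is the propagation argument of Anonymous (2027) and Qiao et al. (2026), carried out for complex perturbations.

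**Lemma A.1.** *Suppose all states $\hat h_w^{(\ell-1)}$ are regular along $\Gamma$. Then there are $r,C,w_0$ such that they are regular and uniformly bounded on the $r$-tube. For $w\ge w_0$, the state $\hat h_w^{(\ell)}$ is also regular there. Furthermore, $h_w^{(\ell)}$, $\hat h_w^{(\ell)}$, and the attention numerators and denominators, divided by their number of terms, differ from their clean values by at most $C(\log w)^{\ell-1}/w$.*

*Proof.* Induct on $\ell$, writing $\Delta$ for the difference from the clean value. For $\ell=1$, only the input state at position $i$ changes. For $\ell>1$, the induction hypothesis handles large positions. The remaining positions involve finitely many token strings, so we handle them by shrinking $r$. In both cases, for $w\ge2$,

$$\sum_{w'\le w}\|\Delta\hat h_{w'}^{(\ell-1)}\|\le C(\log w)^{\ell-1}.$$

Each attention summand is Lipschitz in its two states on bounded complex sets, uniformly over rotations. This gives the bound for the averaged numerator and denominator of a global head. For a local head and large $w$, it follows directly from the pointwise bound at the previous layer.

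The new states are fixed functions of these averages and $h_w^{(\ell-1)}$. Their clean arguments lie in a compact real set, with denominators bounded away from zero. These functions are nonsingular and Lipschitz on a fixed complex neighborhood of that set. The perturbed arguments lie in this neighborhood once $w\ge w_0$. □

The lemma applies along every real segment. By compactness, its bounds hold on a fixed complex neighborhood of $B_{2\varepsilon}$.

### A.2 Continuation Along a Line

Call a holomorphic germ at $0\in\mathbb C$ *elementary* if it is computed from the variable $\zeta$ and constants by finitely many of the above operations, none singular at $\zeta=0$.

**Lemma A.2.** *For every elementary germ $\phi$, there is a closed countable set $Z\subset\mathbb C\setminus\{0\}$ such that $\phi$ is regular along every path from $0$ in $\mathbb C\setminus Z$ and has finitely many branches there. If $\phi$ is nonconstant, almost every real number is the value of some branch at some point of $\mathbb C\setminus Z$.*

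*Proof.* Induct on the computation. Suppose the next operation acts on $f$. Its singular set is closed and discrete and does not contain $f(0)$. No branch of $f$ is constantly equal to a singular point, since this identity would continue back to $0$. As there are finitely many branches, the points where some branch meets the singular set have no accumulation point outside $Z$. Adding them keeps $Z$ closed and countable. The number of joint branches at most doubles.

The set of values of a nonconstant $\phi$ is open. If the second claim fails, all branches therefore omit some compact $A\subset\mathbb R$ of positive measure. On the connected set $\mathbb C\setminus A$, define

$$\Theta(z)=\exp\left(\sqrt{-1}\int_A\frac{dx}{x-z}\right).$$

The integral has imaginary part in $[-\pi,\pi]$ and is asymptotic to $-|A|/z$ at infinity. Thus $\Theta$ is bounded, holomorphic, and nonconstant.

The elementary symmetric functions of $\Theta$ evaluated on the branches of $\phi$ are bounded and single-valued on $\mathbb C\setminus Z$. Closed countable sets are removable for bounded holomorphic functions, so these functions are constant by Liouville's theorem. Hence $\Theta\circ\phi$ takes finitely many values. This contradicts the open mapping theorem. □

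### A.3 A Branch Point at the Perturbed Position

Let $\beta$ be the first coordinate of the output bias of $\mathrm{FF}_{L-1}$. For $L=1$, let it be a common shift of the first coordinate of all token embeddings. In both cases $\beta$ is a linear coordinate on the space of weights.

**Lemma A.3.** *Fix all weights except $\beta$. For almost every $\beta$, there is a path $\Gamma$ along which all $\hat h_w^{(L-1)}$ are regular, and which visits a point $\delta_1$ twice with these properties:*

1. *For every $w\ne i$, the germs of $h_w^{(L-1)}$ and $\hat h_w^{(L-1)}$ are the same at both visits.*
2. *The two germs of $\hat h_i^{(L-1)}$ are opposite. We call them $Y$ and $-Y$.*

*Proof.* Restrict to $\delta=(\zeta,0,\dots,0)$. The radicand in $\mathcal N(h_w^{(L-1)})$ is

$$S_w(\zeta,\beta)=(f_w(\zeta)+\beta)^2+q_w(\zeta).$$

Here $f_w+\beta$ is the first coordinate of the state, and $q_w$ is $\kappa$ plus the sum of squares of the others. Both $f_w$ and $q_w$ are elementary and independent of $\beta$. Put $\phi=-f_i+\sqrt{-q_i}$, so that

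$$S_i=(\beta-\phi)(\beta-\phi+2\sqrt{-q_i}). \tag{4}$$

As real $\zeta\to\infty$, we have $f_i=\zeta+O(1)$, while all $q_w$ and all other $f_w$ stay bounded. Thus $|\phi|\to\infty$, and $|S_w(\zeta,\phi(\zeta))|\to\infty$ for $w\ne i$. In particular, $\phi$ is nonconstant and none of the functions $S_w(\zeta,\phi(\zeta))$ with $w\ne i$ vanishes identically.

Let $Z_\infty$ consist of $0$, the exceptional sets from Lemma A.2 for $\phi$ and these functions, and the zeros of every branch of

$$\phi',\qquad q_i,\qquad S_w(\zeta,\phi(\zeta))\quad(w\ne i).$$

There are countably many finite token strings, so $Z_\infty$ is countable. The branches of $\phi$ take only countably many values at its points. By Lemma A.2, for almost every $\beta$ there is a path from $0$ to some $\zeta^*\notin Z_\infty$ along which $\phi$ continues to a branch with $\phi(\zeta^*)=\beta$.

Fix such a $\beta$. Since $S_w(0,\beta)>0$, the branches of all the functions $S_w(\cdot,\beta)$ have countably many zeros. Deform the path slightly, keeping its endpoints, so that its interior avoids these zeros and $Z_\infty$.

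Along this path, all $h_w^{(L-1)}$ are regular. So are all $\hat h_w^{(L-1)}$ with $w\ne i$, because $S_w(\zeta^*,\beta)\ne0$. By Equation 4, $S_i(\cdot,\beta)$ has a simple zero at the endpoint, and it has no other zero on the path.

These regular states share a tube. For $L=1$ this is immediate. Otherwise, apply Lemma A.1 with $\ell=L-1$ and shrink the radius for the finitely many remaining states.

Now stop the path just before $\zeta^*$ and append a circle around $\zeta^*$. Choose the circle small enough to lie in the final ball of the tube and to enclose no other zero of $S_i$. All the regular states are single-valued on that ball, whereas $\sqrt{S_i}$ changes sign. □

### A.4 From the Branch Point to Real Perturbations

We use two classical inequalities for a polynomial $\Pi$ of degree at most $D$. In one variable, Bernstein's inequality gives $|\Pi(z)|\le(2|z|+1)^D\sup_{[-1,1]}|\Pi|$ for $z\in\mathbb C$. For a convex body $B\subset\mathbb R^d$ and a subset $\Omega$ of positive measure, Brudnyi and Ganzburg (1973) give

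$$\sup_B|\Pi|\le(4d|B|/|\Omega|)^D\sup_\Omega|\Pi|. \tag{5}$$

This extends to complex coefficients by multiplying by a unimodular constant and taking real parts.

**Lemma A.4.** *Let $M\ge3$. Suppose that for every $x\in B_{2\varepsilon}$, the function $\Psi$ is holomorphic and bounded by $M$ on $\mathbb B(x,r)$, and $\sup_{\mathbb B(x,r/4)}|\Psi|\ge M^{-C_0}$. Then*

$$\Pr[|\Psi(\delta)|\le\eta]\le C\eta^{c/\log M}\qquad(0<\eta<1),$$

*where $c,C>0$ depend only on $d,r,\varepsilon,C_0$.*

*Proof.* Let $\Omega\subset B_\varepsilon$ have relative volume $\theta\in(0,\theta_0]$, for a small constant $\theta_0$. We show that $\sup_\Omega|\Psi|\ge\theta^{C\log M}$. Applying this to a $\theta_0$-fraction of the sublevel set proves the lemma.

Set $\varrho=r\theta^2\le\varepsilon$. Averaging over centers $x\in B_{2\varepsilon}$ gives a real ball of radius $\varrho$ in which $\Omega$ has density at least $2^{-d}\theta$.

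Expand $\Psi=\sum_l\Psi_l$ into homogeneous polynomials at its center $x$. Cauchy's estimate gives $M_l:=\sup_{\mathbb B(x,r)}|\Psi_l|\le M$. Since $\sum_l4^{-l}M_l\ge M^{-C_0}$, some $l\le C_1\log M$ has $M_l\ge M^{-C_0}/4$.

Let $\Pi$ be the Taylor polynomial of degree $D\ge C_1\log M$. On $\mathbb B(x,\varrho)$, summing the tail and applying Cauchy's estimate to $\Pi$ give

$$|\Psi-\Pi|\le M\theta^{2D},\qquad \sup|\Pi|\ge\theta^{2l}M_l\ge\theta^{C_2\log M}.$$

Apply Bernstein's inequality in each coordinate on the cube inscribed in the real ball, followed by Equation 5. We obtain

$$\theta^{C_2\log M}\le(C_d/\theta)^D\left(\sup_\Omega|\Psi|+M\theta^{2D}\right).$$

Choose $\theta_0$ so that $C_d\le\theta^{-1/2}$. Then

$$\sup_\Omega|\Psi|\ge\theta^{C_2\log M+3D/2}-M\theta^{2D}.$$

For $D=\lceil C_3\log M\rceil$ with $C_3$ large, the right side is at least $\theta^{2D}$. □

*Proof of Theorem 3.1.*

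**Generic weights.** Write the logit gap as $G(s_j)$, where $s_j$ is the residual state after the last attention layer. We require three conditions:

- The last layer's stacked value matrix and concatenated output matrix are invertible.
- Zero is a regular value of $G$ for every $u\ne v$.
- Lemma A.3 applies for every $i$ and every $y_1,\dots,y_i$.

The first two do not involve $\beta$ and hold almost everywhere, the second by Sard's theorem applied to the output bias. The third holds for almost every $\beta$, whatever the other weights are. The set of weights satisfying the theorem is Borel, since it suffices to quantify over integer $\varepsilon$ and rational $\eta,c,C$. By Fubini's theorem, it is enough to prove Equation 1 under these conditions.

The clean states $s_j$ lie in a compact set. So for small $c$, the condition $|g(0)|\le c$ bounds $\|\nabla G(s_j)\|$ away from zero. The tuple of vectors $\lambda_a=\mathbf O_a^\top\nabla G(s_j)$ is then bounded and bounded away from zero.

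**Comparing the two branches.** Let $\Psi(\delta)=j(g(\delta)-g(0))$. By Lemma A.1, for $j\ge j_0$ it is holomorphic and bounded by

$$M=C(\log j)^{L-1}\ge3$$

on an $r$-tube along $\Gamma$ and on every $\mathbb B(x,r)$ with $x\in B_{2\varepsilon}$. The radius $r$ is independent of $j$ and the continuation. Let $\Psi^+$ and $\Psi^-$ be its branches at the two visits to $\delta_1$.

For head $a$ of the last layer at position $j$, let $D_a$ be the clean denominator divided by $j$, and let $o_a$ be the clean head output. Let $p_a$ be the clean vector for which the score of position $i$ is $p_a^\top\hat h_i^{(L-1)}$. Define

$$F(Y)=\sum_aD_a^{-1}e^{p_a^\top Y}\lambda_a^\top(\mathbf V_aY-o_a).$$

By Lemma A.3, the last layer's attention sums on the two branches differ only in the term $w=i$. On both branches, the averaged sums and the incoming state at position $j$ are within $O(M/j)$ of their clean values. Integrating the derivative of the gap along the segment between the two sets of averaged sums gives

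$$\Psi^+-\Psi^-=F(Y(\delta))-F(-Y(\delta))+O(M/j) \tag{6}$$

on $\mathbb B(\delta_1,r)$.

**The difference cannot vanish.** As a function of a free vector $Y$,

$$F(Y)-F(-Y)=\sum_aD_a^{-1}\Big[e^{p_a^\top Y}\lambda_a^\top(\mathbf V_aY-o_a)+e^{-p_a^\top Y}\lambda_a^\top(\mathbf V_aY+o_a)\Big].$$

Pick $a_0$ with $\lambda_{a_0}\ne0$. The coefficient of $e^{p_{a_0}^\top Y}$ has linear part $\sum_a n_aD_a^{-1}\lambda_a^\top\mathbf V_aY$, where $n_a\in\{0,1,2\}$ and $n_{a_0}\ge1$. This is nonzero because the stacked value matrix is invertible. Distinct exponentials are linearly independent over polynomials, so $F(Y)-F(-Y)\not\equiv0$.

It remains nonzero after substituting $Y(\delta)$. Otherwise, continuing back to $0$ and using real analyticity would make it vanish at $\hat h_i^{(L-1)}(\delta)$ for every real $\delta$. But $\delta\mapsto h_i^{(L-1)}(\delta)$ is the identity plus a bounded continuous map, and so is onto $\mathbb R^d$ by Brouwer's theorem. Its normalization fills the open unit ball, a contradiction.

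The parameters $(D_a,o_a,p_a,\lambda_a)_a$ lie in a fixed compact set on which every $D_a>0$ and $(\lambda_a)_a\ne0$. Hence the supremum over $\mathbb B(\delta_1,r/4)$ of the modulus of the main term in Equation 6 has a uniform positive lower bound. For large $j_0$, the same holds for at least one of $\Psi^\pm$.

**Returning to real perturbations.** Hadamard's three-circles theorem, applied on complex lines through $x$, gives

$$\sup_{\mathbb B(x,r/2)}|\Psi|\le\Big(M\sup_{\mathbb B(x,r/4)}|\Psi|\Big)^{1/2}.$$

Thus a lower bound $t$ on $\sup|\Psi|/M$ over a ball of radius $r/4$ gives a lower bound $t^2$ over any such ball whose center is within $r/4$. A bounded number of steps leads back along $\Gamma$ to $0$, and from there to any $x\in B_{2\varepsilon}$. Therefore $\sup_{\mathbb B(x,r/4)}|\Psi|\ge M^{-C_0}$ at all these points. Lemma A.4 and $\log M=O(\Lambda(j))$ prove Equation 1. □

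### A.5 Greedy Decoding as a Counter System

Assume (P), put $m=L\omega$, and define

$$\sigma_j=(y_{j-2m},\dots,y_j,\ j\bmod P).$$

These local configurations range over a finite set $\Sigma$.

**Lemma A.5.** *Fix a token sequence, a sufficiently large $J$, and $T\le J^{1/3}$. There are vectors $\chi^\delta(\sigma)$ and $\psi(\sigma,\sigma')$ in $\mathbb R^{\mathcal V}$ such that, for $\delta\in B_\varepsilon$ and $J\le j<J+T$,*

$$Jz_j(\delta)=\chi^\delta(\sigma_j)+\sum_{w=J+1}^j\psi(\sigma_j,\sigma_w)+O(J^{-1/3}). \tag{7}$$

*The vectors $\psi$ are bounded by a constant and do not depend on $\delta$.*

*Proof.* For each global head, consider the function

$$q\longmapsto\frac1J\sum_{w\le j}\exp\big(q^\top\mathbf R_a^w\mathbf K_a\hat h_w^{(\ell-1)}\big)\,\big(1,\mathbf V_a\hat h_w^{(\ell-1)}\big)$$

on a fixed closed ball containing every possible rotated query in its interior. Let $\mu_j^\delta$ collect these functions over all global heads, with the $C^2$ norm. For $J-2m\le j<J+T$, they lie in a fixed bounded open convex set on which all first components are bounded away from zero.

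A global head is evaluated by inserting its query into this function and taking a ratio. Local layers look back at most $m$ positions in total and use only relative positions. Put $\xi_j=(y_{j-m},\dots,y_j,j\bmod P)$. By (P), for $j>i+m$ we can write

$$
z_j(\delta)=\mathcal Z(\xi_j;\mu_j^\delta,\dots,\mu_{j-m}^\delta),\qquad
J(\mu_j^\delta-\mu_{j-1}^\delta)=\Phi(\xi_j;\mu_j^\delta,\dots,\mu_{j-m}^\delta),
$$

with maps $\mathcal Z,\Phi$ independent of $J$ and $\delta$. Evaluation of a $C^2$ function is twice continuously differentiable jointly in the function and the point. By the chain rule, on the above set $\mathcal Z$ has bounded first and second derivatives, and $\Phi$ is bounded and Lipschitz.

Each new position changes $\mu$ by $O(1/J)$. Together with Lemma A.1, this gives

$$\|\mu_j^\delta-\mu_J^0\|=O\big((T+(\log J)^L)/J\big)=O(J^{-2/3}).$$

Let $\varphi(\xi)=\Phi(\xi;\mu_J^0,\dots,\mu_J^0)$. For $J\le j<J+T$ and $0\le o\le m$, summing increments yields

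$$J(\mu_{j-o}^\delta-\mu_J^\delta)=\sum_{w=J+1}^j\varphi(\xi_w)-\sum_{w=j-o+1}^j\varphi(\xi_w)+O(J^{-1/3}). \tag{8}$$

Expand $J\mathcal Z$ to first order at $(\mu_J^\delta,\dots,\mu_J^\delta)$. The remainder is $O(J^{-1/3})$. Replacing the derivative by its value at $(\mu_J^0,\dots,\mu_J^0)$ costs another $O(J^{-1/3})$.

The first sum in Equation 8 then gives the $\psi$ terms. The second sum is determined by $\sigma_j$ and $o$, so its contribution joins the constant term in $\chi^\delta(\sigma_j)$. □

### A.6 Loops or Narrow Decisions

*Proof of Theorem 3.2.* Let $\nu=|\Sigma||\mathcal V|^2$, $A=(3\nu+4)^{\nu+1}+2$, and $\gamma=1/(5A)$. Define

$$t_0=k,\qquad t_{s+1}=t_s^{3\nu+4},\qquad T=k^2t_{\nu+1}=k^A.$$

For large $K$, we have $T\le K^{1/4}$. Divide the positions in $[n+\lceil K^{3/4}\rceil,n+K)$ into windows $[J,J+T)$, discarding a last incomplete window. Lemma A.5 applies to each window with error $O(K^{-1/4})$.

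**Counters and forks.** Fix a window. For each of the $\nu$ triples $e=(\sigma,u,v)$, let $X_j^\delta(e)$ be coordinate $u$ minus coordinate $v$ of

$$\chi^\delta(\sigma)+\sum_{w=J+1}^j\psi(\sigma,\sigma_w).$$

Write $X_j=X_j^0$. The increment of each counter at position $j$ depends only on $\sigma_j$, is independent of $\delta$, and is bounded by a constant $B$. Take $K$ large enough that $k\ge\max\{B+1,3\nu\}$ and

$$\big|J(z_j(\delta)_u-z_j(\delta)_v)-X_j^\delta(\sigma_j,u,v)\big|\le1/k.$$

A *fork* is a pair $j,j'$ in the window with $\sigma_j=\sigma_{j'}$ but $u=y_{j+1}\ne v=y_{j'+1}$. Its counter is $e=(\sigma_j,u,v)$. If $\delta\in B_\varepsilon$ and $\tau(\delta)\ge K$, greedy decoding forces $X_j^\delta(e)\ge-1/k$ and $X_{j'}^\delta(e)\le1/k$. Consequently,

$$0\le J(z_j(\delta)_u-z_j(\delta)_v)\le X_j(e)-X_{j'}(e)+2/k. \tag{9}$$

Taking $\delta=0$ also gives

$$|X_j(e)|\le B|j-j'|+1. \tag{10}$$

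Call the fork *narrow* if $|X_j(e)-X_{j'}(e)|\le1/k$. Since $j\le2J$, a narrow fork proves Equation 2. Suppose from now on that no window contains one.

**Labels.** For each position $j$, choose $s\in\{0,\dots,\nu\}$ such that no counter has absolute value in $(t_s,t_{s+1}]$. This is possible because there are only $\nu$ counters. Divide the window into blocks of length $t_{s+1}/k^2$, a power of $k$ that divides $T$. The *label* of $j$ records:

- the scale $s$, the block containing $j$, and $\sigma_j$;
- for each counter, the symbol "large" if $|X_j(e)|>t_{s+1}$, and otherwise $\lfloor kX_j(e)\rfloor$.

For a given scale and block, the number of labels is at most $|\Sigma|(2kt_s+2)^\nu\le t_s^{3\nu}$. Each block has length at least $k^2t_s^{3\nu}$. Thus the window uses at most $(\nu+1)T/k^2$ labels.

**A repeated label forces a loop.** Suppose $j$ and $j+p$ have the same label, with $p\ge1$, and $j$ is not among the last $t_{\nu+1}$ positions of the window. Then $p<t_{s+1}/k^2$, so $j+kp$ lies in the window. We claim that

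$$\sigma_{w+p}=\sigma_w\qquad(j\le w\le j+(k-1)p). \tag{11}$$

This holds at $w=j$. Suppose it holds up to some $w<j+(k-1)p$. Equal configurations give equal increments, so

$$X_{w+p}-X_w=X_{j+p}-X_j.$$

If Equation 11 fails at $w+1$, then $(w,w+p)$ is a fork. By Equation 10, its counter satisfies

$$|X_j(e)|\le Bp+1+B(k-1)p\le k^2p\le t_{s+1}.$$

This counter is therefore not large at $j$. Equality of the labels gives $|X_{j+p}(e)-X_j(e)|<1/k$, so the fork is narrow. This contradiction proves Equation 11. Hence $y_{j+1}$ begins a phrase of length $p$ repeated $k$ times.

Within a window, the only exceptions are the last occurrence of each label and the final $T/k^2$ positions. Over the whole prefix, their number is at most

$$\lceil K^{3/4}\rceil+T+(\nu+2)K/k^2\le K/k$$

for large $K$. The prefix is $k$-looping. □

### A.7 Retention and Radius

*Proof of Theorem 3.3.* Bounded values of $K$ are covered by enlarging $C$. Let $K$ be large and suppose the prefix is not $k$-looping. Take $j,u,v$ from Theorem 3.2 and let $g$ be their logit gap.

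Equation 2 holds at $0$ and at every prefix-preserving $\delta\in B_\varepsilon$. Thus $|g(0)|\le6/(kj)$, and each such $\delta$ satisfies $|g(\delta)-g(0)|\le6/(kj)$. Since $K^{3/4}\le j<n+K$, Theorem 3.1 applies and gives

$$\mathrm{Ret}_i(K)\le C(6/k)^{c/\Lambda(n+K)}.$$

Also, $(\rho_i(K)/\varepsilon)^d\le\mathrm{Ret}_i(K)$. Adjusting the constants proves Equation 3. □

Corollary 3.4 follows by letting $K\to\infty$ along the nonlooping prefixes and taking a union over integer budgets.

### A.8 The One-Layer Case

*Proof of Proposition 4.1.*

**Part 1.** At position $j$, the clean logits depend only on the current token and the token counts. There are $O(j^{|\mathcal V|-1})$ possibilities. Fix all weights except the output bias. Within any bounded box, the biases for which some possible gap has modulus at most $j^{-|\mathcal V|-1}$ have measure $O(j^{-2})$. Exact ties occur on a null set.

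By Borel–Cantelli, for almost every bias all gaps have modulus at least $cj^{-|\mathcal V|-1}$. For $j>i$, a perturbation changes one attention summand and so moves the logits by at most $C\|\delta\|/j$. Induction over the generated tokens gives the claimed radius.

**Part 2.** Take tokens $0,1$ with the standard basis vectors as embeddings. Use uniform attention, a zero feed-forward network, and zero output bias. Let $\pi_j$ be the frequency of token $1$ up to position $j$.

Choose the difference of the two readout rows to be $u^\top=(0,-1)$. Choose $\mathbf O\mathbf V$ so that $u^\top\mathbf O\mathbf V$ sends the two normalized embeddings to $1/4$ and $-3/4$. The gap in favor of token $1$ is then a positive multiple of $1/4-\pi_j-y_j$.

For all nearby weights, token $1$ is still always followed by $0$. After token $0$, the gap is a smooth function of $\pi_j$ with a single simple zero $\alpha\in(0,1/2)$, and is positive exactly below it. This zero has nonzero derivative in the output bias. We may therefore assume any property of $\alpha$ that holds almost everywhere, including irrationality.

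Put $x_j=j(\pi_j-\alpha)$. While $x_j<0$, the tokens alternate and $x_j$ gains $1-2\alpha$ every two steps. While $x_j>0$, it falls by $\alpha$ per step. After a finite transient, $x_j$ stays in $[-\alpha,1-\alpha)$, where it rotates by $-\alpha$ modulo one.

Suppose that after this transient $y_{j+1},\dots,y_{j+kp}$ has period $p$, with $k\ge2$. Over each period, $x$ changes by the same amount $\Delta$, where $|\Delta|\ge\operatorname{dist}(p\alpha,\mathbb Z)$. The points $x_j,\dots,x_{j+p-1}$ remain in $[-\alpha,1-\alpha)$ after translation by $(k-1)\Delta$. They therefore miss an interval of length $(k-1)|\Delta|$.

For almost every $\alpha$ and every $\eta>0$, we have $\operatorname{dist}(p\alpha,\mathbb Z)\ge cp^{-1-\eta}$, and any $p$ consecutive multiples of $\alpha$ have discrepancy $O(p^{-1+\eta})$ modulo one (Kuipers and Niederreiter, 1974, Chapter 2, Section 3). Hence $k=O(p^{2\eta})=O(K^{2\eta})$.

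Taking $2\eta<\gamma$ shows that, for large $K$, only tokens in the transient can begin a $\lceil K^\gamma\rceil$-fold repetition. □
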